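\documentclass[pre, onecolumn, amsmath, amssymb]{revtex4}

\begin{document}

\title{Consolidation of sleep along a chain of tanks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Tannenbaum's model of sleep, a tank fills while resource is available and empties while it is not. This paper asks what becomes of a daily rhythm when the output of each tank is the resource of the next. With equal rates the chain is the periodic box-ball system, and a fragmented rhythm stays fragmented. We treat unequal rates, assuming that the daily open times of the links form a Markov chain on an interval $[a,b]\subset(0,1/2)$, with a transition density bounded above and away from zero. The outcome is then decided by one number $\chi$: the mean, over tanks, of the idle fraction of the day times the logarithm of the ratio of filling rate to emptying rate. If $\chi<0$, almost every periodic input with $N\ge2$ bouts per day almost surely consolidates into one bout per day, with exponential rate exactly $\chi$. If $\chi\ge0$, which includes independent rates, every such input almost surely fails to consolidate. Reversing the order of the rates changes the sign of $\chi$.
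\end{abstract}

\maketitle

\section{Introduction}

Sleep may be taken in one daily episode or scattered over many. In models of sleep regulation, the passage between these patterns is usually produced by changing a physiological parameter \cite{SDD}. One may also ask whether a fragmented rhythm can become consolidated merely by being passed through successive stages of processing.

Tannenbaum \cite{T1} modeled one such stage as a tank that can fill at rate $r_f$ or empty at rate $r_e$, but cannot do both at once. Apart from a final emptying phase, he proved that it is optimal to fill whenever resource is present and to empty otherwise. The times at which the tank discharges form an on-off profile of the same kind as its input. His rule can therefore be iterated.

In this paper, we connect tanks in series and follow a periodic profile down the chain. For Markov rates satisfying the assumptions of Section III, we give a necessary and sufficient condition for almost every input to consolidate into one daily bout. The result covers any finite number of bouts, and the input need not be close to a consolidated one.

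The closest earlier work comes from soliton theory. When $r_f=r_e$, the rule of Ref.~\cite{T1} is the carrier rule of the Takahashi--Satsuma box-ball system \cite{TS}, and the lengths of bouts and gaps obey the ultradiscrete Toda equation \cite{NTT}. The periodic problem was solved in Ref.~\cite{KT}, and described through Pitman's transformation in Ref.~\cite{CST}. Known extensions include carriers of finite capacity \cite{TM} and random initial states \cite{LLP,FNRW}. In these systems solitons keep their sizes. Unequal rates break this conservation law.

The growth of one soliton or cluster at the expense of the others has been described for nonintegrable waves \cite{Z} and for stochastic mass transport \cite{WE}. We are not aware of earlier work on the iteration of the tank rule with unequal rates, or of an exact criterion of the present kind for a deformation of the box-ball system.

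\section{Idle Time and the Fate of a Microsleep}

We begin with a rough calculation that identifies the relevant quantity. Take the day as the unit of time, and suppose that one unit of resource arrives daily, in one bout of length $\tau=1/r_f$. The tank discharges for a time $\tau'=1/r_e$ and is idle for the remaining time $1-\tau-\tau'$. This is the time called $T_w$ in Ref.~\cite{T1}.

Now reverse the input on a very short interval near time $t$. If the tank is filling or emptying at $t$, it changes task for exactly that interval. It takes a microsleep or briefly wakes, and passes the disturbance on with its length unchanged. If the tank is idle at $t$, it takes in a little resource and then discharges it. The length of the disturbance is multiplied by $r_f/r_e=\tau'/\tau$.

Down the chain, the disturbance stays near $t$ while the main bout travels around the clock. We therefore expect the logarithm of its length to change, per tank, by
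\begin{equation}
\chi=\mathbb E\left[(1-\tau-\tau')\ln\frac{\tau'}{\tau}\right]
=\mathbb E\,[\tau'\ln\tau-\tau\ln\tau'],
\label{chi}
\end{equation}
where $(\tau,\tau')$ is a stationary pair of consecutive open times. The second expression is antisymmetric, so the order of the tanks matters.

This calculation says nothing about collisions between bouts of comparable size. We will prove that $\chi$ nevertheless decides the global outcome.

\section{A Model of Tanks in Series}

\subsection{Model description}

Fix $0<a<b<1/2$. A \emph{profile} $\delta$ is a step function of period $1$ with values $0$ and $1$. Its maximal intervals of ones are \emph{bouts}, its maximal intervals of zeros are \emph{gaps}, and their endpoints are \emph{edges}. Bouts are counted per period, and the \emph{open time} is $\int_0^1\delta$. We use the $L^1$ distance over one period. The profiles with at most $m$ bouts and open time in $[a,b]$ form a compact set $\Omega_m$.

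Tank $k$ fills through link $k$ and empties through link $k+1$. Link $k$ carries material at rate $1/\tau_k$ when open, where $\tau_k\in[a,b]$. If the input $\delta$ of a tank has open time $\tau$, and the tank's rates are $1/\tau$ and $1/\tau'$, its level is
\begin{equation}
n_T(t)=\sup_{s\le t}\int_s^t\left[\frac{\delta(u)}{\tau}-\frac{1-\delta(u)}{\tau'}\right]du .
\label{level}
\end{equation}
Since $\tau+\tau'<1$, only $s\in[t-1,t]$ matters. This is the unique periodic level, and an initially empty tank reaches it within a day.

The output $\Phi_{\tau'}\delta$ is the indicator of $\{\delta=0,\ n_T>0\}$. It has open time $\tau'$, so no resource is lost. The tank is \emph{idle} when its input and output both vanish. Given $\delta_0$ with open time $\tau_0$, we put
\[
\delta_{k+1}=\Phi_{\tau_{k+1}}\delta_k,\qquad \rho_k=\tau_{k+1}/\tau_k .
\]

Let $\delta$ have $N$ bouts $(x_j,y_j)$, with $x_{j+N}=x_j+1$ and $y_{j+N}=y_j+1$. Write $Q_j=y_j-x_j$, $E_j=x_{j+1}-y_j$ and $\rho=\tau'/\tau$. The \emph{content} of bout $j$ is $q_j=Q_j/\tau$, and the contents sum to $1$. The emptying time still owed at $x_{j+1}$ is
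\[
K_j=\max\Big\{0,\ \max_{j-N<i\le j}\sum_{l=i}^j(\rho Q_l-E_l)\Big\}.
\]
Hence the output has bouts $(y_j,z_j)$, where
\begin{equation}
z_j-y_j=\min\{E_j,\ \rho Q_j+K_{j-1}\}=\rho Q_j+K_{j-1}-K_j .
\label{map}
\end{equation}
For $\rho=1$ this is the periodic ultradiscrete Toda equation \cite{KT,CST}.

We record three consequences. First, $\Phi$ preserves the number of bouts, is uniformly Lipschitz in the edges, and is jointly continuous in $(\tau',\delta)\in[a,b]\times\Omega_N$. Second, $\Phi$ is invertible between profiles of given open times. Indeed, $n_T(-t)$ is the level of a tank whose input is the reflected output and whose output is the reflected input. Thus the inverse is also Lipschitz in the edges. Third, the bouts of $\delta_k$ may be written $(x_j^k,x_j^{k+1})$. The sum $x_1^k+\dots+x_N^k$ increases by $\tau_k$ at step $k$, so, uniformly in $j$ and $k$,
\begin{equation}
x_j^k=\frac{j+\tau_0+\dots+\tau_{k-1}}{N}+O(1).
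\label{speed}
\end{equation}

Since bouts never disappear after finitely many tanks, consolidation must be defined by a limit. Let $S_m(\delta)$ be the distance from $\delta$ to the profiles with at most $m$ bouts, of any open time. Put $\Delta_k=S_1(\delta_k)$. The input \emph{consolidates} if $\Delta_k\to0$.

An \emph{$m$-train} is a member of $\Omega_m$ with $m$ equal bouts whose consecutive starting points are at least $2b/m$ apart. The $m$-trains form a compact set $\mathcal T_m$. A train has all $K_j=0$, so it remains a train and moves by $x_j^{k+1}=x_j^k+\tau_k/m$. Note that $\mathcal T_1=\Omega_1$.

\subsection{Consolidation of fill-empty profiles}

We now assume that $(\tau_k)$ is a time-homogeneous Markov chain on $[a,b]$, whose transition density lies between two positive constants. We define $\chi$ by Eq.~(\ref{chi}), using the stationary law.

\medskip
\noindent\textbf{Theorem.} \emph{Fix $\tau_0\in[a,b]$ and $N\ge2$, and consider inputs with $N$ bouts and open time $\tau_0$.}
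\begin{enumerate}
\item[(i)] \emph{Suppose $\chi<0$. For every input, almost surely $\mathrm{dist}(\delta_k,\mathcal T_m)\to0$ for some, possibly random, $m\le N$. For Lebesgue-almost every choice of the input's edges, almost surely $m=1$ and}
\[
\lim_{k\to\infty}k^{-1}\ln\Delta_k=\chi .
\]
\item[(ii)] \emph{Suppose $\chi\ge0$. There is an $s_0>0$ such that, for every input, $\limsup_k\Delta_k\ge s_0$ almost surely. If $\chi>0$, then also $\sup_k\mathbb E\,\Delta_k^{-\alpha}<\infty$ for some $\alpha>0$.}
\end{enumerate}

The null set in (i) cannot be omitted, because an input of period $1/2$ keeps that period.

The proof has seven steps. Steps 3--5 combine a growth rate at the boundary with accessibility of the boundary, as in the theory of stochastic persistence \cite{B}. Steps 6 and 7 exclude trains with several bouts.

Throughout, $\mathcal F_k=\sigma(\tau_0,\dots,\tau_k)$. The positive constants $c,C$ depend only on $a$, $b$, $N$ and the transition density, and may change from line to line. We use the following standard facts \cite{MT}. A Markov chain satisfying Doeblin's minorization obeys the strong law from every initial state. For bounded $f$, its Poisson equation has a bounded solution, so that the sum of $f$ over $n$ transitions equals $n$ times the stationary mean, plus a martingale with bounded increments, plus a uniformly bounded term.

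\subsubsection*{Step 1: Compact invariant sets consist of trains}

\emph{Let $\Lambda\subset\Omega_m$ be a nonempty compact set of profiles with exactly $m$ bouts, mapped into itself by every $\Phi_{\tau'}$ with $\tau'\in[a,b]$. Then $\Lambda\subset\mathcal T_m$.}

Let $q_*>0$ be the least content of any bout occurring in $\Lambda$, and call a bout \emph{minimal} if it has this content. Every gap contains a bout of the image under $\Phi_b$. So every gap occurring in $\Lambda$ has length at least $bq_*$.

Suppose that bout $j$ is minimal in a profile of open time $\tau$, and apply any $\Phi_{\tau'}$. If $K_{j-1}=0$, Eq.~(\ref{map}) shows that output bout $j$ is again minimal. If $K_{j-1}>0$, then $z_{j-1}=x_j$, and the output has the gap $(x_j,y_j)$ of length $\tau q_*$. The second alternative therefore requires $\tau=b$.

We claim that some profile with $\tau<b$ has a minimal bout. Suppose not, and apply $\Phi_a$ to a profile with minimal bout $j$. The second alternative must hold. Applying $\Phi_b$ next, we obtain a bout of index $j-1$ that starts at $x_j$ and has length at most $bq_*$, so it is minimal. Repetition gives $x_{j-n}^{2n}=x_j^0$ for all $n$. But Eq.~(\ref{speed}) gives $x_{j-n}^{2n}=n(a+b-1)/m+O(1)$, a contradiction.

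Starting from a minimal bout with $\tau<b$, apply $\Phi_a$ forever. The bout stays minimal and, after the first step, advances by $aq_*$ per step. Equation (\ref{speed}) forces $q_*=1/m$, so all contents in $\Lambda$ equal $1/m$. For $\delta\in\Lambda$, the profile $\Phi_b\delta$ has bouts of length $b/m$ and gaps of length at least $b/m$. Its starting points are the ends of the equal bouts of $\delta$. Hence $\delta\in\mathcal T_m$.

\subsubsection*{Step 2: Profiles near a train}

Fix $m\le N$, and write $S=S_m$ and $s_k=S(\delta_k)$. In this step all profiles lie in a sufficiently small fixed neighborhood of $\mathcal T_m$. There, the bouts and gaps of an $m$-bout profile have length at least $c$.

A \emph{list} is a sequence $x_j\le y_j\le x_{j+1}$ with $N$ pairs per period, equalities being allowed. The distance between lists is the largest displacement of an entry. Suppose that the profile $\gamma$ described by a list has $m$ bouts. Then, with multiplicity, the $x_j$ consist of the starts of $\gamma$ and $N-m$ further points $t_i$, and the $y_j$ consist of the ends of $\gamma$ and the same points. We call the $t_i$ \emph{ghosts}. Equation (\ref{map}) remains valid for lists. Ends become starts both for the list and for its profile, so ghosts do not move.

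\emph{(a) Skeletons.} If $\delta$ has $N$ bouts, $\gamma$ has $m$ bouts, and $\|\delta-\gamma\|_1\le s$, then the list of $\delta$ is within $Cs$ of a list describing $\gamma$.

To see this, group the edges of both profiles by linking points at distance at most $s$. Each group has diameter at most $Cs$ and contains at most one edge of $\gamma$. Between groups the profiles agree. Collapse each group to a point, using the edge of $\gamma$ if there is one.

We apply this to a profile attaining $S(\delta)$, after moving one edge to give it the open time of $\delta$. In this way we assign to $\delta_k$, by a fixed measurable rule, an $m$-bout \emph{skeleton} $\gamma_k$ and $N-m$ ghosts, whose list is within $Cs_k$ of that of $\delta_k$. The Lipschitz bounds for $\Phi$ and its inverse give
\begin{equation}
c\,s_k\le s_{k+1}\le C s_k .
\label{ratio}
\end{equation}

\emph{(b) Motion of the skeleton.} The list assigned to $\delta_{k+1}$ and the image of the list assigned to $\delta_k$ are within $Cs_k$ of each other. Thus the edges of $\gamma_{k+1}$ are within $Cs_k$ of those of $\Phi_{\tau_{k+1}}\gamma_k$. The ghosts, suitably matched, also move by at most $Cs_k$, because the transport distance $W_1$ depends only on the difference of two measures.

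Define the \emph{free motion} from $\gamma_k$ by $x_j^{l+1}=x_j^l+\tau_lq_j$, with the contents held fixed. Its \emph{overlaps} are
\[
D_j^l=x_j^{l+2}-x_{j+1}^l .
\]
An overlap is the quantity $\rho Q_j-E_j$ in Eq.~(\ref{map}), so $\Phi$ agrees with free motion when all overlaps are negative.

Suppose that $D_j^l\le-g$ and $s_l\le\sigma$ for all $j$ and $k\le l<k+n$, where $Cn^2\sigma<g$. By induction, the errors in the contents grow at most linearly and those in the edges at most quadratically. Hence, up to link $k+n$, the list of $\delta_l$ and the skeleton stay within $Cn^2\sigma$ of the free motion with fixed ghosts.

\emph{(c) Defects.} Let $\hat\gamma_l$ be an orbit of trains. Put $I_l(t)=1$ if tank $l$ is idle at $t$ for this orbit, and $I_l(t)=0$ otherwise. Define
\[
W_{k,l}(t)=\sum_{h=k}^{l-1}I_h(t)\ln\rho_h .
\]
Suppose that on links $k,\dots,l$ the true lists are within $\varepsilon$ of the lists of $\hat\gamma$ with fixed ghosts $t_i$. Suppose also that every ghost is farther than $C\varepsilon$ from every edge of $\hat\gamma_k,\dots,\hat\gamma_l$. We claim that
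\begin{equation}
s_l=\sum_i w_i\,e^{W_{k,l}(t_i)},\qquad w_i\ge0,\quad \sum_iw_i=s_k ,
\label{mult}
\end{equation}
with weights that do not depend on $l$.

Near the ghosts, the true profile differs from the train on $N-m$ short intervals, which we call \emph{defects}. Removing them leaves $m$ bouts. Conversely, a profile with at most $m$ bouts that is within $O(\varepsilon)$ of the true one has all its edges within $O(\varepsilon)$ of the train's edges. It therefore differs from the true profile on every defect. Thus $S$ is exactly the total length of the defects.

Consider one component of $\bigcup_i[t_i-\varepsilon,t_i+\varepsilon]$. If the train's tank is not idle there, its level exceeds a large multiple of $\varepsilon$. By Eq.~(\ref{level}) the true level is positive too. The output is then the complement of the input, and the defects are unchanged. If the train's tank is idle there, the true tank is idle, hence empty, just before and just after the component. Conservation of material multiplies the total defect length by $\rho$. Assigning each initial defect to a ghost in its component proves Eq.~(\ref{mult}).

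\subsubsection*{Step 3: The growth rate of defects}

For a train, put $\phi_l=t-x_j^l \bmod 1$, so that $\phi_{l+1}=\phi_l-\tau_l/m$. The chain $(\tau_l,\phi_l)$ satisfies Doeblin's minorization, because a sum of sufficiently many independent uniform variables on $[a/m,b/m]$ has density bounded below on the circle. In its stationary law, $\phi$ is uniform and independent of $(\tau,\tau')$.

The tank is occupied with bout $j$ at time $t$ exactly when $0<\phi_l<(\tau_l+\tau_{l+1})/m$, and these $m$ events are disjoint. Hence, for a train and a point $t$ known at step $k$,
\begin{equation}
W_{k,l}(t)=(l-k)\chi+M_l+O(1),
\label{mart}
\end{equation}
where $M$ is a martingale with bounded increments and $M_k=0$.

The triples $(\tau_l,\tau_{l+1},(\tau_0+\dots+\tau_{l-1})/m\bmod1)$ are also almost surely equidistributed with respect to their stationary law. Each summand of $W$ is a bounded function of this triple, continuous off a null set. So, almost surely,
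\begin{equation}
W_{0,k}(t)/k\to\chi\quad\text{simultaneously for all trains and all }t.
\label{lln}
\end{equation}

Let $m<N$ and $\epsilon>0$. We claim that there are an integer $n$ and an open neighborhood $U$ of $\mathcal T_m$ such that, whenever $\delta_k\in U$,
\begin{equation}
\Big|\ln\frac{s_{k+n}}{s_k}\Big|\le Cn,\qquad
\mathbb E\Big[\,\Big|\ln\frac{s_{k+n}}{s_k}-n\chi\Big|\ \Big|\ \mathcal F_k\Big]\le\epsilon n .
\label{drift}
\end{equation}

The first bound follows from Eq.~(\ref{ratio}). For the second, use Step 2(a) to approximate $\delta_k$ by a train with ghosts. For fixed $n$, the error $\varepsilon$ over the next $n$ steps tends to zero as $U$ shrinks. From link $k+2$ on, each edge of the train has a bounded conditional density. The separation required in Step 2(c) therefore fails on links $k+2,\dots,k+n$ with probability at most $Cn\varepsilon$. Use Eq.~(\ref{ratio}) on that event and for the first two steps, and Eqs.~(\ref{mult}) and (\ref{mart}) otherwise. The expectation is at most $C\sqrt n+Cn^2\varepsilon$. It remains to choose $n$ large and then $U$ small.

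The strong law for bounded martingale differences now gives, almost surely,
\begin{equation}
\mathrm{dist}(\delta_k,\mathcal T_m)\to0\quad\Longrightarrow\quad k^{-1}\ln s_k\to\chi .
\label{rate}
\end{equation}
If $\chi\ne0$, take $\epsilon<|\chi|$. Expanding the exponential shows that, for small $\theta$ of sign opposite to $\chi$, there is a $\lambda<1$ with
\begin{equation}
\mathbb E[s_{k+n}^{\theta}\mid\mathcal F_k]\le\lambda s_k^{\theta}\qquad(\delta_k\in U).
\label{super}
\end{equation}

\subsubsection*{Step 4: Proof of part (ii)}

Take $m=1$, so that $s_k=\Delta_k$. Here being near $\mathcal T_1$ is equivalent to $S$ being small, so Eq.~(\ref{ratio}) holds everywhere. If $\chi>0$, Eqs.~(\ref{ratio}) and (\ref{super}) give $\mathbb E s_{k+n}^{-\alpha}\le\lambda\,\mathbb E s_k^{-\alpha}+C$ with $\alpha=-\theta$. This proves the moment bound.

Now let $\chi\ge0$. We first show that the increments of $M$ have positive stationary variance $v$. They have the form
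\[
\mathbf 1\{\tau+\tau'<\phi<1\}\ln(\tau'/\tau)-\chi+u(\tau',\phi-\tau)-u(\tau,\phi),
\]
where $u$ solves the Poisson equation. Suppose that they vanish almost everywhere, and fix a typical $\psi=\phi-\tau$ in $(a,b)$. Then $\mathbf 1\{\tau'<\psi\}\ln(\tau'/\tau)$ is almost everywhere a function of $\tau$ plus a function of $\tau'$. This is impossible, since it depends on $\tau$ for $\tau'<\psi$ and not for $\tau'>\psi$.

Applying the Poisson equation to the conditional variance, we find that $M_l^2-v(l-k)$ differs from a martingale by a bounded term. For large $L$, optional stopping shows that $M$ leaves $(-L^2,L)$ through the lower end with probability at most $C/L$, and that its mean exit time is at most $CL^3$. It therefore reaches $L$ within $L^4$ steps with probability at least $1-C/L$.

Suppose that $s_k=e^{-L}$ at a stopping time $k$, and put $n=\lceil L^4\rceil+2$. We claim that, with conditional probability at least $1-C/L$, some $l\in[k,k+n]$ has $s_l>e^{-L/2}$.

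If there is no such $l$, Step 2(b) applies with $g=1-2b$. The orbit then follows the free motion of $\gamma_k$ with error $\varepsilon=Cn^2e^{-L/2}$. Outside an event of probability $Cn\varepsilon+C/L$, the ghosts are separated from the edges of this free motion on links $k+2,\dots,k+n$, and each $W_{k+2,l}(t_i)$ reaches $L-C$ during this stretch. Some weight in Eq.~(\ref{mult}) is at least $s_{k+2}/N\ge ce^{-L}$. Hence some $s_l\ge c$, a contradiction for large $L$.

Repeat the argument from the first $l$ with $s_l>e^{-L/2}$. Each success at least halves $L$, so the total probability of failure before $L\le L_0$ is at most $C/L_0$. Choose $L_0$ to make this less than $1/2$. From any state, the chain reaches $\{S\ge e^{-L_0}\}$ with probability at least $1/2$. By L\'evy's zero-one law it does so infinitely often, which proves (ii).

\subsubsection*{Step 5: Convergence to a train}

From now on $\chi<0$. Let $\Lambda\subset\Omega_N$ be the set of limit points of $(\delta_k)$. Almost surely, $\Lambda$ is mapped into itself by every $\Phi_{\tau'}$. Indeed, take $V$ in a countable base of $\Omega_N$ and a rational interval $J\subset[a,b]$. By the conditional Borel--Cantelli lemma, if $\delta_k\in V$ infinitely often, then $\tau_{k+1}\in J$ for infinitely many of these $k$. Continuity gives the invariance.

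Let $m$ be the least number of bouts of a member of $\Lambda$. Step 1 gives $\Lambda\cap\Omega_m\subset\mathcal T_m$, which settles the case $m=N$.

If $m<N$, then $\liminf s_k=0$. By compactness there are a rational $\sigma>0$ and an integer $k_0$ such that $k\ge k_0$ and $s_k<\sigma$ imply $\delta_k\in U$, with $U$ as in Eq.~(\ref{super}). Fix one of the countably many triples $(m,\sigma,k_0)$, and consider the event that it has these properties.

Let $k$ be the first time after $k_0$ at which $s_k\le\sigma'$, where $\sigma'<\sigma$. The process $\lambda^{-i}s_{k+in}^{\theta}$, stopped when $\delta_{k+in}\notin U$, is a nonnegative supermartingale, and $\theta>0$. Except with probability $(\sigma'/\sigma)^\theta$, it remains below $\sigma^\theta$. On our event it is then never stopped, and $s_l\to0$. Letting $\sigma'\to0$ shows that $\Lambda\subset\mathcal T_m$ almost surely.

This proves the first assertion of (i). By Eq.~(\ref{rate}), it remains to exclude $m\ge2$ for almost every input.

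\subsubsection*{Step 6: Several bouts can only equalize exponentially fast}

Fix $2\le m\le N$, and let $\mathcal C$ be the event $\mathrm{dist}(\delta_k,\mathcal T_m)\to0$. Put $\beta=|\chi|/5$, and let $\eta_k=\max_j|q_j-1/m|$, computed for the skeleton $\gamma_k$. Almost surely on $\mathcal C$, we have $\eta_k\to0$ and, eventually, $s_k\le e^{-4\beta k}$. (If $m=N$, then $s_k=0$.) We prove that, almost surely on $\mathcal C$,
\begin{equation}
\eta_k\le e^{-\beta k}\quad\text{for all large }k.
\label{eta}
\end{equation}
The reason is that unequal bouts must collide, and a collision almost always enlarges their inequality.

Fix a small $\eta_*>0$. Begin a \emph{trial} at a stopping time $k$ with $\eta=\eta_k\in(e^{-\beta k},\eta_*)$. Follow the free motion from $\gamma_k$, and stop at the first $\ell\ge k$ with $\max_jD_j^\ell>-\eta$. Some $j$ has $q_j-q_{j+1}\ge\eta/m$, so $\ell-k\le C/\eta$. The trial \emph{succeeds} if $\max_jD_j^\ell>2\eta$.

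We first bound the probability of failure. A trial still running at step $l$ stops exactly when
\[
\tau_l+\tau_{l+1}>\Theta_l:=\min_j\frac{x_{j+1}^l-x_j^l-\eta}{q_j}.
\]
It fails there only if $\tau_l+\tau_{l+1}\in(\Theta_l,\Theta_l+C\eta]$, which has probability at most $C\eta$ given $\mathcal F_l$.

If $\Theta_l-\tau_l\le b-\sqrt\eta$, the conditional probability of stopping is at least $c\sqrt\eta$. Since the trial stops only once, such steps contribute at most $C\sqrt\eta$ in total. At any other step, stopping requires $\Theta_l-\tau_l\in(b-\sqrt\eta,b)$. For $l>k$ this has probability at most $C\sqrt\eta$, because $\Theta_l$ is $\mathcal F_{l-1}$-measurable. These steps, together with $l=k$, contribute at most $(C/\eta)\,\eta^{3/2}+C\eta$. A trial therefore fails with probability at most $C\sqrt\eta$.

Now fix $k_0$, and consider the event that, for all $l\ge k_0$, the profile lies in the neighborhood of Step 2, $s_l\le e^{-4\beta l}$, and $\eta_l<\eta_*$. During a trial begun after $k_0$ we then have $s_l\le\eta^4$. By Step 2(b), with $g=\eta$, the skeleton $\gamma_\ell$ is within $C\eta^2$ of the free motion.

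If $D_j^\ell>2\eta$, gap $j$ of $\gamma_\ell$ has length at most $\tau_{\ell+1}q_j-2\eta+C\eta^2$. Since $\tau_{\ell+1}<1/2$, bout $j$ of $\gamma_{\ell+1}$ has content at most $q_j-4\eta+C\eta^2\le1/m-2\eta$. So success implies $\eta_{\ell+1}\ge2\eta$.

Start at the first $k\ge k_0$ with $\eta_k>e^{-\beta k}$. Run consecutive trials for as long as $\eta$ at least doubles each time and remains below $\eta_*$. On the event just described, some trial must fail. The bounds $C\sqrt\eta$ sum geometrically to at most $C\sqrt{\eta_*}$. Letting $k_0\to\infty$ and then $\eta_*\to0$ proves Eq.~(\ref{eta}).

\subsubsection*{Step 7: A volume comparison}

We finally show that an orbit in $\mathcal C$ approaches $\mathcal T_m$ faster than the dynamics contracts volume.

\emph{The Jacobian.} Split the input bouts into \emph{busy periods}, ending one at each $j$ with $K_j=0$, and let $B$ be their number per day. For a busy period made of bouts $i,\dots,j$,
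\[
z_l=x_{l+1}\quad(i\le l<j),\qquad z_j=x_i+(1+\rho)\sum_{l=i}^j(y_l-x_l).
\]
This block of $\partial z/\partial x$ has determinant $\pm\rho$. Thus the piecewise affine bijection $(x,y)\mapsto(y,z)$ has absolute Jacobian $\rho^B$ almost everywhere. It multiplies the open time by $\rho$, so its Jacobian between the $(2N-1)$-dimensional sets of fixed open time is $\rho^{B-1}$. The Jacobian of $\delta_0\mapsto\delta_k$ is therefore $J_k=\prod_{l<k}\rho_l^{B_l-1}$. We claim that, almost surely on $\mathcal C$,
\begin{equation}
k^{-1}\ln J_k\to(N-m)\chi .
\label{jac}
\end{equation}

By Step 2(b) and Eq.~(\ref{eta}), the ghosts converge to points $t_i$. The starts of $\gamma_k$, less $(\tau_0+\dots+\tau_{k-1})/m$, converge as well. Hence the list of $\delta_k$ is within $O(e^{-\beta k})$ of a single orbit of trains $\hat\gamma_k$ with ghosts $t_i$.

Given $\mathcal F_k$, the probability that $\tau_{k+1}/m$ lies within $k^{-2}$, modulo $1$, of a difference of two edges of $\delta_k$ is at most $Ck^{-2}$. This happens only finitely often. The ends of $\hat\gamma_{k+1}$ are the ends of $\hat\gamma_k$ shifted by $\tau_{k+1}/m$. Consequently, for large $k$, all ghosts are at least $ck^{-2}$ from the train's edges, and its $m$ idle intervals have length at least $ck^{-2}$.

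The description in Step 2(c) thus applies at every late step. It gives
\begin{equation}
B_k=m+\sum_iI_k(t_i),
\label{busy}
\end{equation}
unless two defects, at coincident ghosts where the train's tank is idle, share a busy period. We show that these exceptional steps have density zero.

Consider a ghost of multiplicity $d\ge2$. Its defects change only at idle steps. At such steps they are bouts of lengths $Q_1,\dots,Q_d$, and they evolve by Eq.~(\ref{map}) with $K_0=0$ and $E_d=\infty$. Put $u_j=Q_j/\sum Q$. At each idle step, $u_1+\dots+u_j$ decreases by $K_j/(\rho\sum Q)$. These decrements therefore tend to zero, and $u_d$ is nondecreasing.

Let primes denote successive idle steps. Since $E_j'=y_{j+1}-z_j\ge Q_{j+1}$, Eq.~(\ref{map}) gives
\[
u_j''\ge\min\{u_j',\ (a/b)^2u_{j+1}\}.
\]
By downward induction on $j$, every $u_j$ stays bounded away from zero. It follows that $K_j/Q_j\to0$.

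At a late exceptional step some $K_j$ is positive, so $\rho_k$ is within $o(1)$ of a ratio $(E_i+\dots+E_j)/(Q_i+\dots+Q_j)$. The profile $\delta_k$ determines at most $N^2$ such ratios. The conditional probability that $\rho_k$ is within $\epsilon$ of one of them is at most $C\epsilon$. By the martingale strong law, the exceptional steps have upper density at most $C\epsilon$ for every $\epsilon>0$. Equations (\ref{busy}) and (\ref{lln}) now give Eq.~(\ref{jac}), since $\sum_{l<k}\ln\rho_l$ is bounded.

\emph{The volume of the target.} Let $s\le h$ be small. A profile near $\mathcal T_m$ with $S\le s$ and $\eta\le h$ has its list within $Cs$ of a list specified by $m$ starts, $N-m$ ghosts, and $m-1$ contents, each content ranging over an interval of length $2h$. These profiles can be covered by $Cs^{-N}(h/s)^{m-1}$ cubes of volume $Cs^{2N-1}$. Their volume is at most $Cs^{N-m}h^{m-1}$.

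Suppose that $\mathcal C$ had positive probability for a set of inputs of positive volume. Fix $0<\epsilon<\beta/N$. By Fubini's theorem and Eqs.~(\ref{rate}), (\ref{eta}) and (\ref{jac}), there would be a rate sequence, a set $A$ of inputs of positive volume, and a $k_0$, such that on $A$, for all $k\ge k_0$, the profile $\delta_k$ is near $\mathcal T_m$ and
\[
s_k\le e^{(\chi+\epsilon)k},\qquad \eta_k\le e^{-\beta k},\qquad J_k\ge e^{((N-m)\chi-\epsilon)k}.
\]
The map $\delta_0\mapsto\delta_k$ is injective, so a change of variables gives
\[
\mathrm{vol}(A)\le C\,e^{(N\epsilon-(m-1)\beta)k}\longrightarrow0 .
\]
This contradiction excludes every $m\ge2$ and proves the theorem. \hfill$\square$

\subsection{Examples of consolidating and non-consolidating chains}

If the open times are independent, or more generally form a reversible chain satisfying our assumptions, then $\chi=0$. Disorder of this kind does not consolidate any fragmented input.

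An arbitrarily weak directional bias changes the outcome. Divide $[a,b]$ into three equal intervals, numbered in increasing order, and let $\mu_i$ be the average of $\ln\tau$ over interval $i$. At each step, move along the cycle $1\to2\to3\to1$ with probability $p_+$, move against it with probability $p_-$, and otherwise stay, all three probabilities being positive. Choose $\tau$ uniformly in the resulting interval. Then
\[
\chi=\frac{b-a}{9}\,(p_+-p_-)(2\mu_2-\mu_1-\mu_3).
\]
The last factor is positive by concavity of the logarithm. The stationary law of a single open time is uniform for every choice of $p_\pm$, yet almost every fragmented input consolidates if and only if $p_->p_+$.

Next, consider deterministic rates with $\tau_{k+2}=\tau_k$. Put
\[
h_k=\min_j\min\{Q_j/\tau_k,\ E_j/\tau_{k+1}\},
\]
computed for $\delta_k$. Equation (\ref{map}) gives $Q_j'\ge\min\{E_j,\rho Q_j\}$ and $E_j'\ge Q_{j+1}$, so $h_{k+1}\ge h_k$. Time reversal gives equality. No bout or gap can shrink away. This extends the conservation of the smallest box-ball soliton to alternating rates.

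For longer deterministic periods we obtain a weaker statement than the theorem. Let $(\tau_k)$ have period $p$, with $\tau_1+\dots+\tau_p$ irrational, and compute $\chi$ by averaging over a period. \emph{If $\chi<0$, every input with $N\ge2$ bouts and sufficiently small $\Delta_0$ consolidates at rate $\chi$. If $\chi>0$, no input with $N\ge2$ bouts consolidates.}

Indeed, Weyl's equidistribution theorem gives $|W_{k,l}(t)-(l-k)\chi|\le\epsilon(l-k)+C_\epsilon$ for one-bout orbits, uniformly in $k$, $l$ and $t$. In a window of $n$ steps, the edges $x^l$ with $l$ in one residue class modulo $p$ are separated by a positive distance depending only on $n$ and the rates. When $\Delta_k$ is small enough, each ghost is therefore near at most $p$ edges, and at most $3pN$ steps are affected. Use Eq.~(\ref{ratio}) at those steps and Eq.~(\ref{mult}) between them. For large fixed $n$ and small $\Delta_k$, we obtain $|\ln(\Delta_{k+n}/\Delta_k)-n\chi|\le2\epsilon n$. Iteration proves both assertions.

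In particular, if three open times $u<v<w$ with irrational sum repeat in increasing order, then
\[
3\chi=(w-u)\ln v-(w-v)\ln u-(v-u)\ln w>0 .
\]
Sufficiently short microsleeps grow in this chain. They die out when the same links are connected in the opposite order.

\section{Conclusions and Future Research}

This paper iterated the optimal fill-empty rule of Ref.~\cite{T1}. Every tank passes on all the material it receives, and no tank changes the number of bouts. Even so, a long chain can concentrate the whole daily flow into one bout. For the Markov rates considered here, this happens for almost every fragmented input exactly when $\chi<0$. The deciding quantity is built from the idle time, which contributes nothing to the output of a single tank.

Three questions remain open. When $\chi=0$, we have excluded almost sure consolidation, but we have not determined whether $\Delta_k\to0$ in probability. For periodic rates with $\chi<0$, we have proved only local attraction, and other attractors may exist. Finally, for a stationary random input without a daily period, it would be of interest to know whether $\chi<0$ makes the bouts coarsen without limit, and how fast.

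\end{document}
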